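# Integrality, planarity and cardinality constrained shortest paths in acyclic digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahl and Realfsen proved that in 2-graphs the linear relaxation of the shortest path problem with at most $k$ arcs is integral, and they solved the problem by an exchange algorithm in quadratic time. We determine all acyclic digraphs for which the relaxation is integral for every $k$. After simple contractions, they are the plane graphs in which the length of a cycle is its winding number around one face. They can be recognized in linear time. In such a graph with $n$ nodes and $m$ arcs, the problem can be solved for all $k$ together in time $O(m+n\log n)$, which is optimal for algebraic computation trees. For an arbitrary acyclic digraph, let $\Delta\ge1$ bound the difference in length between two internally disjoint paths with the same ends. We solve the problem for one value of $k$ in time $O(m\Delta(\Delta+\log m))$. The algorithms are deterministic and allow arbitrary real weights, with unit-cost arithmetic.

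**Keywords:** Cardinality constrained shortest path, integral polytopes, planar graphs, parametric shortest paths.

## 1. Introduction

A piecewise linear curve can be compressed by replacing some of its sections with chords. The permitted chords form an acyclic digraph whose weights are the approximation errors. A best approximation with at most $k$ segments is then a minimum weight path with at most $k$ arcs. This *constrained shortest path problem* (CSP) is solved by dynamic programming in time $O(mk)$. See [15] for reductions indicating that it is difficult to do much better in general graphs.

Dahl and Realfsen [8] studied the *2-graph*, which has nodes $0,\dots,n$ and arcs $(i,i+1)$ and $(i,i+2)$. They proved that the linear relaxation of CSP is integral there. Their main theorem [8, Theorem 4.2] says that optimal solutions for consecutive values of $k$ can be chosen to differ on a single interval, and it leads to an $O(n^2)$ algorithm. They also expressed integrality in a general acyclic digraph as a condition on all pairs of disjoint paths (Proposition 2.2 below). This condition does not describe the graphs that satisfy it, and their fast method is specific to 2-graphs.

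Faster methods are known under other assumptions. The 2-graph problem is a matching problem in a path, closely related to the segment problem that Csűrös [7] solves for all $k$ in time $O(n\log n)$. For weights with the concave Monge property, the algorithms of [1] and [16] were recently improved by Chi and Lian [6], who treat one value of $k$ in time $O(n\log n)$. For plane graphs in which the parameter counts crossings with a dual path, Erickson [10] computes parametric shortest paths in time $O(n\log n)$; see also [5].

In this paper we assume neither planarity nor any property of the weights. We prove three results for acyclic digraphs.

1. The relaxation is integral for every $k$ exactly when the graph reduces to a plane graph of a special kind, and this can be tested in time $O(m)$ (Theorem 3.3).
2. In every such graph the exchange theorem holds, and CSP can be solved for all $k$ in total time $O(m+n\log n)$ (Theorem 4.1).
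3. In any acyclic digraph, one value of $k$ can be treated in time $O(m\Delta(\Delta+\log m))$, where $\Delta\geq 1$ is as in the abstract (Theorem 4.5). Integrality for every $k$ means that one can take $\Delta=1$.

We gain nothing over the later methods on 2-graphs themselves. The improvement is that the near-linear bound holds in the whole class of graphs with the integrality property, and that for one value of $k$ it extends to every bounded $\Delta$.

The closest structural results known to us are those of Thomassen and Gerards. Thomassen [18] showed that contracting nodes of indegree or outdegree one exposes a planar obstruction in the acyclic two-linkage problem, and we borrow this idea. Gerards [12] characterized the graphs having an orientation in which forward and backward arcs differ in number by at most one on *every* cycle. Our hypothesis concerns only cycles made of two directed paths. Planarity also appears in the study of digraphs whose directed cycles all have the same weight [4]. Our proofs do not use these theorems.

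Section 2 introduces splits, Section 3 contains the characterization, and Section 4 gives the algorithms. Section 5 examines how far the result for all $k$ can be improved.

We end with some conventions. A *path* is directed, and $P[u,v]$ is its section from $u$ to $v$. *Walks* and *cycles* may use arcs in either direction, and cycles are simple. Parallel arcs are allowed. Arithmetic operations and comparisons take unit time.

## 2. Splits and the constrained shortest path problem

Let $D=(V,E)$ be an acyclic digraph with $n$ nodes and $m$ arcs, in which every node lies on an $st$-path. Each arc $e$ has a real *weight* $c(e)$ and an integer *length* $\ell(e)$. In CSP all lengths are 1, but contraction produces other values, so we allow arbitrary integers throughout. The *signed length* of a walk is the total length of its forward arcs minus that of its backward arcs.

Let $L_*$ and $L^*$ be the least and greatest length of an $st$-path, and define
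$$f(k)=\min\{c(P): P \text{ is an } st\text{-path},\ \ell(P)=k\},$$
with $\min\emptyset=\infty$. The optimal value of CSP is $\min_{j\le k}f(j)$. Let $M$ be the convex hull of the incidence vectors of the $st$-paths, and let $M(k)=\{x\in M:\ell^Tx\le k\}$.

A *split* is a pair of distinct, internally node-disjoint paths with the same ends, called its *sides*. Its *imbalance* is the absolute difference of their lengths. Let $\Delta$ be the largest imbalance of a split in $D$, or 0 if there is no split.

Two paths with the same ends visit their common nodes in the same order. Between consecutive common nodes they either share an arc or form a split. To *switch* such a split is to replace one side by the other. A path is *$\lambda$-optimal* if it minimizes $c-\lambda\ell$ among the paths with the same ends.

**LEMMA 2.1.** *Let $P$ and $Q$ be paths with the same ends. Switching their splits one at a time leads from $P$ to $Q$ and changes the length by at most $\Delta$ in each step. If $P$ and $Q$ are $\lambda$-optimal, so is every path obtained by switching some of these splits.*

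*Proof.* The first statement is immediate. Sections of $\lambda$-optimal paths are $\lambda$-optimal, so the two sides of each split have the same value of $c-\lambda\ell$. □

The next fact is due to Dahl and Realfsen [8, Propositions 3.2 and 3.3]. Their argument applies to general lengths.

**PROPOSITION 2.2.** *$M(k)$ is integral for every integer $k$ if and only if $\Delta\le1$.*

*Proof.* Two vertices of $M$ are adjacent exactly when their paths differ in one split [8, Proposition 3.2]. Every split of $D$ extends to such a pair of paths. A fractional vertex of $M(k)$ arises exactly when $k$ lies strictly between the lengths of the two paths of such a pair. □

## 3. Integrality and planarity

A graph with $\Delta\le1$ can be far from planar. For instance, $\Delta\le 1$ whenever all $st$-paths have one of two consecutive lengths. We show that the following operations remove all nonplanarity.

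- **(R1)** Of two parallel arcs with equal length, keep one of least weight.
- **(R2)** If $v$ has exactly one outgoing arc $(v,x)$, delete $v$ and replace each arc $(u,v)$ by an arc $(u,x)$, adding the length and weight of $(v,x)$ to it. If $v=s$, make $x$ the source and record this length and weight as constants.
- **(R3)** The same as (R2), with all directions reversed.

A graph is *reduced* if none of these applies. In a reduced graph, parallel arcs have different lengths, each node other than $t$ has at least two outgoing arcs, and each node other than $s$ has at least two incoming arcs.

**LEMMA 3.1.** *The operations preserve $\Delta$, and they preserve $f$ up to the recorded constants. In time $O(m)$ one can either obtain a reduced graph or find that $\Delta\ge2$. A path of the reduced graph can be expanded to a path of $D$ in time $O(n)$, and paths differing in one split expand to paths differing in one split.*

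*Proof.* The statement about $f$ is clear. Under (R1), a split containing the deleted arc either consists of the two parallel arcs and has imbalance 0, or can use the retained arc instead.

Under (R2), no split starts at $v$. A split ending at $v$ becomes a split ending at $x$, and every other split remains a split. Conversely, a split of the new graph containing at most one redirected arc expands to a split. If it contains two, they are its last arcs, and it comes from a split ending at $v$. Imbalances are unchanged in all cases. Operation (R3) is symmetric.

Scan the nodes in reverse topological order. On reaching $v$, redirect its outgoing arcs past the nodes already deleted. If these arcs now all have the same head and length, apply (R1) and (R2), and store at $v$ the retained arc. Its head survives the scan, so each redirection takes constant time. Afterwards every node other than $t$ has two outgoing arcs that differ in head or length.

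Now make the symmetric scan with (R1) and (R3). It preserves this property, because contracting $(u,v)$ gives $u$ the outgoing arcs of $v$ and changes those of no other node. Finally, group parallel arcs by bucket sorting. If a group contains three different lengths, then $\Delta\ge2$. Otherwise apply (R1) in each group. The stored arcs give the expansion of paths. □

A *fork* from $x$ to $y$ consists of a path from some node $z$ to $x$ and a path from $z$ to $y$, with only $z$ in common. One of the two may be trivial. We regard the fork as a walk from $x$ to $y$. A *join* is defined in the same way, using paths from $x$ and $y$ to a common node. The next proof is a simple case of the pebbling argument of [11].

**LEMMA 3.2.** *For distinct nodes $x,y$ of a reduced graph, there are two joins from $x$ to $y$ with different signed lengths. The same holds for forks.*

*Proof.* Place tokens on $x$ and $y$. Suppose they stand at $u$ and $w$, with $u$ before $w$ in a fixed topological order. If $u$ has an outgoing arc whose head is not $w$, move its token along that arc, and repeat. Every abandoned node precedes both tokens, so the two trails are disjoint.

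When no move is possible, all outgoing arcs of $u$ go to $w$. There are at least two, and their lengths differ. Each of them completes the trails to a join. Forks are symmetric. □

The signed length of an inner face of a connected plane graph is that of its boundary walk, taken with the face on the left. We call the graph *annular* if it has a plane embedding in which one inner face $F_0$ has signed length 1 and all other inner faces have signed length 0. Summing over enclosed faces gives the following property.

> (3.1) In an annular graph, a counterclockwise cycle has signed length 1 if it encloses $F_0$, and 0 otherwise.

**THEOREM 3.3.** *Let $D'$ be a reduced graph obtained from the acyclic digraph $D$. Then $M(k)$ is integral for every integer $k$ if and only if $D'$ is a single node or is annular. In time $O(m)$ one can decide whether this holds and, if so, construct a reduced graph and its embedding.*

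*Proof.* If $D'$ is a single node or is annular, then $\Delta\le1$ by (3.1) and Lemma 3.1, and Proposition 2.2 applies.

Conversely, let $\Delta\le1$, and let $v_0,v_1,\dots$ be a topological order of $D'$, with at least two nodes. Let $D_i$ be the subgraph induced by $v_0,\dots,v_i$. A node of $D_i$ is *open* if it has an arc to a node outside $D_i$. We prove by induction on $i\ge1$ that $D_i$ has an annular embedding whose outer face is bounded by a cycle containing all open nodes.

The arcs entering $v_1$ are parallel and have distinct lengths differing by at most 1. Hence there are exactly two, and the claim holds for $i=1$.

Assume the claim for $D_i$, and put $v=v_{i+1}$. Let the outer cycle $C$ have $N$ nodes. List them counterclockwise as a periodic sequence $(x_p)_{p\in\mathbb Z}$. Let $h(p)$ be the signed length along $C$ from position 0 to position $p$. By (3.1), $h(p+N)=h(p)+1$.

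*Step 1. For $p<q<p+N$, the signed lengths of the forks from $x_p$ to $x_q$ are exactly $\gamma$ and $\gamma-1$, where $\gamma=h(q)-h(p)$.*

Let $W$ be such a fork, with signed length $\omega$. It lies in $D_i$. In the outer face draw an auxiliary arc from $x_q$ to $x_p$, of length $-\gamma$, that forms an inner face with the section of $C$ from $p$ to $q$. The graph remains annular, and the arc closes $W$ to a cycle. Thus $|\omega-\gamma|\le1$.

We may instead draw an arc of length $1-\gamma$ along the section from $q$ to $p+N$. This gives $|\omega+1-\gamma|\le1$. Hence $\omega\in\{\gamma-1,\gamma\}$, and both values occur by Lemma 3.2.

The tail of each arc $a$ entering $v$ is open and so lies on $C$. Define the *position* of $a$ as the unique $p$ such that $x_p$ is its tail and $h(p)=-\ell(a)$. Different arcs have different positions.

*Step 2. Let $a$ and $b$ enter $v$, with positions $p<q$. Then $q-p\le N$. In every split ending with $a$ and $b$, the side of $a$ is at least as long as the side of $b$.*

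Write $q-p=jN+r$ with $0\le r<N$. If $r=0$, the arcs are parallel and $\ell(a)-\ell(b)=j\geq 1$. They form the only split in question, and $j=1$.

If $r>0$, the splits in question consist of $a$, $b$ and a fork from $x_p$ to $x_q$. By Step 1, these forks have signed lengths $\ell(a)-\ell(b)-j$ and $\ell(a)-\ell(b)-j-1$. So the side of $a$ is longer by $j$ or by $j+1$, and both cases occur. Hence $j=0$.

From now on, let $a$ and $b$ have the least and greatest positions $p<q$ among the arcs entering $v$.

*Step 3. If $p<r<q$, then $x_r$ has no arc to a node later than $v$.*

Suppose that $g=(x_r,v')$ is such an arc. By Step 1 there is a fork from $x_p$ to $x_r$ of signed length $h(r)-h(p)-1$. By Step 1 and reversal there is a fork from $x_q$ to $x_r$ of signed length $h(r)-h(q)+1$. Extend the first by $a$ and $g$, and the second by $b$ and $g$. We obtain two forks from $v$ to $v'$, with signed lengths
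$$h(r)+\ell(g)-1\quad\text{and}\quad h(r)+\ell(g)+1 .$$
Their interior nodes lie in $D_i$.

Lemma 3.2 gives two joins from $v'$ to $v$ with different signed lengths, and these avoid $D_i$. Each of the two forks forms a split with each of the two joins. The largest and smallest signed lengths of these four splits differ by at least 3. This contradicts $\Delta\le1$.

*Step 4. Extension of the embedding.*

Since $q-p\le N$, we can place $v$ in the outer face and draw its incoming arcs in the order of their positions. Consecutive arcs $a',b'$, with positions $p'<q'$, bound a new inner face together with the section of $C$ from $p'$ to $q'$. Up to sign, its signed length is
$$-\ell(a')+h(q')-h(p')+\ell(b')=0.$$
The new outer cycle is $v,x_q,x_{q+1},\dots,x_{p+N},v$. If $q=p+N$, it consists of $a$ and $b$. By Step 3 it contains all open nodes of $D_{i+1}$. This completes the induction.

*Running time.* Apply Lemma 3.1. Keep the open nodes in a circular list in the order of $C$, together with the signed lengths of the sections between them. If $\Delta\le1$, Steps 2 and 3 show that every position strictly between $p$ and $q$ that holds an open node is the position of an arc entering $v$.

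We therefore start from one such arc and walk in both directions through the list, as long as the next position belongs to an arc entering $v$. We check that all these arcs are found, that $q-p\le N$, and that the conclusion of Step 3 holds. A failure, here or for $D_1$, proves $\Delta\ge2$. Otherwise Step 4 applies, and each new arc is inserted in the outer corner of its tail. The checks and the list update take time proportional to the indegree of $v$. □

The proof gives two further facts that we need.

**COROLLARY 3.4.** *A reduced graph with $\Delta\le1$ and $n'$ nodes has at most $3n'$ arcs. The arcs entering each node can be ordered so that, in any split ending with two of them, the side of the earlier arc is at least as long as the other side.*

*Proof.* A node of indegree $d$ permanently removes at least $d-2$ nodes from the outer cycle. This gives the first statement. The second is Step 2. □

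## 4. Algorithms for CSP

For a spanning arborescence $T$ rooted at $s$, we write $T_v$ for its path from $s$ to $v$.

**All values of $k$ in the integral case.** We use the parametric method of Karp and Orlin [14], implemented with a dual spanning tree as in Erickson [10]. Theorem 3.3 makes this implementation available, and Corollary 3.4 bounds the number of pivots without any nondegeneracy assumption.

We use dynamic trees [17] in the form given in [13]; see also [10]. Each edge of a forest carries a value for each of its two directions. The following operations take amortized time $O(\log n)$:

- linking and cutting;
- finding the least value in the direction of a given tree path;
- subtracting a number from the values in that direction and adding it to the opposite values.

**THEOREM 4.1.** *Let $D$ be an acyclic digraph for which $M(k)$ is integral for every integer $k$, and let the weights be arbitrary.*

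*(i) The function $f$ is finite and convex on $\{L_*,\dots,L^*\}$. If $k$ and $k'=k\pm1$ lie in this set, every minimum weight $st$-path of length $k$ differs in exactly one split from some minimum weight $st$-path of length $k'$.*

*(ii) All values of $f$ can be computed in time $O(m+n\log n)$. Afterwards, an optimal path for any given $k$ can be reported in time $O(n)$.*

*Proof.* By Lemma 3.1 and Theorem 3.3, in proving (ii) and convexity we may assume that $D$ is reduced and embedded as an annular graph. For an arborescence $T$ and an arc $e=(u,v)$, put
$$r(e)=\ell(T_u)+\ell(e)-\ell(T_v),\qquad w(e)=c(T_u)+c(e)-c(T_v),$$
and call $\sigma(e)=w(e)-\lambda r(e)$ the *slack* of $e$. If all slacks are nonnegative, every path of $T$ is $\lambda$-optimal. The fundamental cycle of an arc $e\notin T$ is a split. Its signed length in the direction of $e$ is $r(e)$, so $r(e)\in\{-1,0,1\}$.

Start with a tree whose paths minimize $(\ell,c)$ lexicographically. Then $r\ge0$, and $r(e)=0$ implies $w(e)\ge0$. Choose $\lambda$ small enough that all slacks are nonnegative, for example the least $w(e)$ with $r(e)=1$ if there is such an arc.

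As long as some arc has $r(e)=1$, perform the following pivot. Choose such an arc $e=(u,v)$ of least slack $\varepsilon$. Increase $\lambda$ by $\varepsilon$, and let $e$ replace the tree arc entering $v$.

The increase keeps all slacks nonnegative and makes $\sigma(e)=0$. The replacement then changes no slack. It increases $\ell(T_t)$ by one if $v$ lies on $T_t$, and otherwise leaves $T_t$ unchanged.

The side of $e$ in its fundamental split is strictly longer than the other side. Hence $e$ precedes the arc it replaces in the order of Corollary 3.4. No arc can therefore enter the tree twice, and there are at most $3n$ pivots. At termination $r\le0$, so $\ell(T_t)=L^*$. Thus every $k$ from $L_*$ to $L^*$ occurs as the length of a path that is $\lambda$-optimal for some $\lambda$. This path has weight $f(k)$, and $f$ is finite and convex.

The arcs outside $T$ are dual to the edges of a spanning tree $T^*$ of the dual graph. Let $R$ be the path in $T^*$ from $F_0$ to the outer face. The fundamental cycle of $e$ encloses $F_0$ exactly when $R$ crosses $e$. By (3.1), $r(e)=1$ if $R$ crosses $e$ from left to right, $r(e)=-1$ if it crosses from right to left, and $r(e)=0$ otherwise.

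Store $T^*$ as a dynamic tree. Give the edge dual to $e$ the value $\sigma(e)$ from left to right and the value $\infty$ in the opposite direction. A pivot consists of one minimum query on $R$, one update on $R$, one cut and one link. A second dynamic tree, storing $T$, tests whether $v$ lies on $T_t$. If it does, $c(T_t)$ increases by $w(e)=\lambda$. All pivots together take time $O(n\log n)$.

Record the step at which each arc enters the tree and the step at which each length is reached. The tree at any step, and hence any requested path, can then be recovered in time $O(n)$. This proves (ii).

For the exchange property, return to the original graph. Let $P$ and $Q$ be optimal for $k$ and $k'$. By convexity, both are $\lambda$-optimal for $\lambda=(f(k')-f(k))/(k'-k)$. Since $\Delta\le1$, one of their splits changes the length of $P$ by $k'-k$ when switched. By Lemma 2.1 the resulting path is $\lambda$-optimal, and hence optimal for $k'$. □

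Taking prefix minima of $f$ solves CSP for all $k$. Convexity for all weights holds in no larger class. Indeed, if some split has imbalance at least 2, extend it to two $st$-paths differing only there, and give their arcs weight 0 and all other arcs weight 1. Then $f$ vanishes at two lengths and is positive between them.

**One value of $k$ in a general acyclic digraph.** We now assume only $\Delta\ge1$. (If $\Delta=0$, all $st$-paths have the same length.)

Let $\hat f$ be the lower convex envelope of $f$ on $[L_*,L^*]$. Its *slopes* are the numbers $\hat f(j)-\hat f(j-1)$ for $L_*<j\le L^*$, counted with multiplicity. Let $N^-(\lambda)$ and $N^+(\lambda)$ be the least and greatest length of a $\lambda$-optimal $st$-path. These numbers, and paths attaining them, are found in time $O(m)$. Exactly $N^-(\lambda)-L_*$ slopes are less than $\lambda$, and exactly $N^+(\lambda)-L_*$ slopes are at most $\lambda$. We call $\lambda$ a *multiplier for $k$* if $N^-(\lambda)\le k\le N^+(\lambda)$.

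Given an arborescence $T$, a path $P$ starting at $s$ *stays within $\rho$ of $T$* if $|\ell(P[s,v])-\ell(T_v)|\le\rho$ for all $v$ on $P$. For $\rho\ge1$, dynamic programming finds the best such $st$-path of every length in total time $O(m\rho)$.

**LEMMA 4.2.** *Let $Q=T_t$, and suppose that every split with one side contained in $Q$ has imbalance at most $\delta$. Let $P$ be an $st$-path with $|\ell(P[s,y])-\ell(Q[s,y])|\le\rho$ at every common node $y$ of $P$ and $Q$. Then $P$ stays within $\rho+\delta$ of $T$.*

*Proof.* Let $v$ lie on $P$ but not on $Q$. Let $x$ be the last node of $T_v$ on $Q$, and let $y$ be the first node of $Q$ after $v$ on $P$. The path $T_v[x,v]$ followed by $P[v,y]$ forms a split with $Q[x,y]$. Therefore
$$|\ell(T_v)+\ell(P[v,y])-\ell(Q[s,y])|\le\delta .$$
Combine this with the hypothesis at $y$. □

**LEMMA 4.3.** *Given $\lambda$ and an integer upper bound $\Delta$ on the imbalances, the slopes greater than $\lambda$ can be generated in nondecreasing order, the first $j$ of them in time $O(m(\Delta+j))$. The same holds for the slopes less than $\lambda$, in nonincreasing order.*

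*Proof.* Let $Q$ be $\lambda$-optimal of length $N=N^+(\lambda)$, and extend it to any arborescence $T$. Call a length $j$ *supported* if $f(j)=\hat f(j)$. By Lemma 2.1, consecutive supported lengths differ by at most $\Delta$.

Let $j$ be supported, with $N<j\le N+2\Delta$. An optimal path $P$ of length $j$ is $\lambda'$-optimal for some $\lambda'>\lambda$. In a split of $P$ and $Q$, let the side in $P$ exceed the other side by $w$ in weight and by $d$ in length. Then $w-\lambda d\ge0\ge w-\lambda'd$, so $d\ge0$. Hence the length differences at common nodes lie in $[0,2\Delta]$. By Lemma 4.2, $P$ stays within $3\Delta$ of $T$.

In time $O(m\Delta)$ we thus obtain upper bounds for $f$ on $[N,N+2\Delta]$ that are exact at supported lengths. Their lower convex envelope agrees with $\hat f$ up to the last supported length in this interval, which is at least $\min\{N+\Delta,L^*\}$. This gives the next $\Delta$ slopes, or all that remain.

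If the last of these is $\lambda''$, compute $N^+(\lambda'')$ to find its multiplicity, and continue from $\lambda''$. The second statement follows by replacing $\ell$ with $-\ell$. □

To find a multiplier we first force the path through many nodes and then release them in rounds. This is the scheme that Chi and Lian [6] use for Monge weights. The next lemma takes the place of their Monge argument. Subscripts indicate the ends of the paths considered.

**LEMMA 4.4.** *For every node $z$, every $\lambda$ and either choice of sign,*
$$|N^\pm_{sz}(\lambda)+N^\pm_{zt}(\lambda)-N^\pm_{st}(\lambda)|\le\Delta .$$

*Proof.* Order paths lexicographically by $(c-\lambda\ell,\mp\ell)$. Let $Q$ be a best $st$-path and $Q'$ a best $st$-path through $z$. A split of $Q$ and $Q'$ that does not have $z$ as an interior node can be switched in either path without violating its constraint. Its sides therefore have equal length. At most one split has $z$ as an interior node. □

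**THEOREM 4.5.** *Let $D$ be an acyclic digraph with integer lengths, real weights and $\Delta\ge1$. For a given integer $k\in[L_*,L^*]$, a multiplier can be found in time $O(m\Delta\log m)$. A minimum weight $st$-path of length exactly $k$ (if one exists), or of length at most $k$, can be found in time $O(m\Delta(\Delta+\log m))$. The value of $\Delta$ need not be known.*

*Proof.* Assume first that an upper bound $\Delta$ is given. Apply Lemma 2.1 to paths of lengths $L_*$ and $L^*$. This gives an $st$-path $Z$ whose length $k_0$ satisfies $|k_0-k|\le\Delta$.

Let $S$ be a set of nodes of $Z$ containing $s$ and $t$. A *piece* of $S$ is the union of all paths between two consecutive nodes of $S$. Let $N_S^\pm(\lambda)$ be the sum of $N^\pm(\lambda)$ over the pieces. We seek $\lambda$ such that
$$N_S^-(\lambda)\le k_0\le N_S^+(\lambda).\tag{4.1}$$

Suppose that $k_0=N_S^+(\lambda)+d$ with $d>0$. Since $Z$ passes through $S$, the pieces together have at least $d$ slopes greater than $\lambda$. The $d$th smallest of these satisfies (4.1). We find it by merging, with a heap, the sequences that Lemma 4.3 gives for the pieces. The case $k_0=N_S^-(\lambda)-d$ is symmetric.

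Fix a topological order, and let $\pi(v)$ be the number of arcs whose tail precedes $v$. The piece between $z$ and $z'$ has at most $\pi(z')-\pi(z)$ arcs and can be extracted in time of that order. For $i\ge0$, let $S_i$ consist of $s$, $t$ and the ends of all arcs $(z,z')$ of $Z$ with
$$\lfloor\pi(z)/2^i\rfloor\ne\lfloor\pi(z')/2^i\rfloor .$$
Then $S_0$ contains all nodes of $Z$, and $S_{i+1}\subseteq S_i$. Moreover $|S_i|\le2+2m/2^i$, and $S_i=\{s,t\}$ once $2^i>m$.

A piece of $S_i$ either has fewer than $2^i$ arcs or has its ends joined by an arc of $Z$. In the second case every path through the piece has length within $\Delta$ of that arc, so the piece has at most $2\Delta$ slopes.

We establish (4.1) for $S_0,S_1,\dots$ in turn, stopping at the first $i$ with $2^i>m$. Round 0 starts from $\lambda=0$ and has $d\le m\Delta$. Round $i\geq1$ starts from the value found in round $i-1$. Applying Lemma 4.4 once for each released node gives
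$$d\le\Delta|S_{i-1}|=O(m\Delta/2^i).$$

In round $i$, starting all the sequences costs $O(m\Delta)$. The slopes drawn from pieces of the first kind cost $O(2^id)=O(m\Delta)$. Those drawn from pieces of the second kind cost $O(m\Delta)$. The heap operations cost $O(2^{-i}m\Delta\log m)$. Summing over the rounds, we obtain a multiplier for $k_0$ in time $O(m\Delta\log m)$. Passing at most $\Delta$ further slopes gives a multiplier $\lambda$ for $k$.

A proposed multiplier can be checked in time $O(m)$. If $\Delta$ is unknown, we try the bounds $1,2,4,\dots$, abandoning each trial if it fails or exceeds its time allowance. The total time is of the same order.

It remains to find the path. Apply Lemma 2.1 to $\lambda$-optimal paths of lengths $N^-(\lambda)$ and $N^+(\lambda)$. This gives a $\lambda$-optimal path $Q$ with $k-\Delta<\ell(Q)\le k$. Extend $Q$ to an arborescence $T$.

Let $\delta$ be the maximum of $1$, $k-\ell(Q)$, and the imbalances of the splits with one side in $Q$. Then $\delta\le\Delta$. We compute $\delta$ in time $O(m)$ as follows. In topological order, record at each node off $Q$ the least and greatest length of a path from $s$ that follows $Q$, leaves it, and does not return. Then inspect the arcs outside $Q$ that enter nodes of $Q$.

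The following proximity argument is of a standard type; compare [9]. Let $\ell(Q)\le j\le k$ with $f(j)<\infty$. Among the optimal paths of length $j$, choose $P$ with the fewest splits relative to $Q$. Let $d_1,\dots,d_r\in[-\delta,\delta]$ be the length differences in these splits. Their sum lies in $[0,\delta]$.

No nonempty subfamily has sum zero. Otherwise, switching those splits to the sides in $Q$ would preserve the length of $P$ and would not increase $c-\lambda\ell$, contrary to the choice of $P$.

Reorder the $d_i$ by taking a negative term when the partial sum is positive and a positive term otherwise, as long as possible. The remaining terms then move the sum monotonically to its final value. All $r+1$ partial sums lie in $[-\delta,\delta]$, and they are distinct. Hence $r\le2\delta$. By Lemma 4.2, $P$ stays within $2\delta^2+\delta$ of $T$. Dynamic programming therefore finds $f(j)$ for all $\ell(Q)\le j\le k$, and an optimal path for any one such $j$, in time $O(m\delta^2)$.

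Finally, consider the constraint $\ell(P)\le k$. If $N^-(0)\le k$, some unconstrained optimal path is feasible. Otherwise $\lambda<0$, and every $st$-path $P$ with $\ell(P)\le\ell(Q)$ satisfies
$$c(P)\ge c(Q)+\lambda(\ell(P)-\ell(Q))\ge c(Q).$$
The optimum is then among the values already computed. □

## 5. Complexity results

We first check that the running time in Theorem 4.1 cannot be improved. Linear time is needed to read the input.

**PROPOSITION 5.1.** *In the algebraic computation tree model, computing all values of $f$ requires $\Omega(n\log n)$ operations, even in 2-graphs.*

*Proof.* Given $a_1,\dots,a_N\in(0,1)$, take the 2-graph on $0,\dots,2N$. Give $(2i-2,2i)$ weight $a_i$, the other long arcs weight $N$, and the short arcs weight 0. Then $f(2N-j)$ is the sum of the $j$ smallest $a_i$. The differences of $f$ list the $a_i$ in sorted order, and so decide whether they are distinct. This requires $\Omega(N\log N)$ operations [3]. □

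Theorem 4.5 is near-linear for every fixed $\Delta$, but it treats only one value of $k$. The next reduction shows what a similar bound for all $k$ would imply, already for $\Delta=2$.

**PROPOSITION 5.2.** *Suppose that all values of $f$ can be computed in time $O(m^\alpha)$, where $\alpha\ge1$, in acyclic digraphs with unit lengths, real weights and $\Delta\le2$. Then a minimum weight triangle in a complete tripartite graph with $K$ nodes in each part can be found in time $O(K^{1/3+2\alpha})$.*

*Proof.* Let $K\ge2$, let the parts be $X,Y,Z$, and scale and shift the edge weights into $[0,1/3)$. Put $N=\lceil K^{2/3}\rceil$ and cover $X$ by $O(K^{1/3})$ groups of $N$ nodes. Consider one group $x_0,\dots,x_{N-1}$.

Let $H$ have nodes $0,\dots,N^2-1$ and two kinds of arcs.

- The arc $(p,p+1)$ has weight $2\lfloor p/N\rfloor$. Its length is 1 if $N$ divides $p+1$, and 0 otherwise.
- The arc $(p,p+N)$ has weight and length 0.

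For $0\le i<N$, join the *exit* $N^2-1-i$ to $x_i$ by an arc of weight $i^2$ and length 0. A path from 0 to $x_i$ has a length $W\in\{0,\dots,N-1\}$ and uses $WN+N-1-i$ arcs of the first kind. It is cheapest to use these first. The least weight for length $W$ is therefore
$$NW(W-1)+2W(N-1-i)+i^2=\psi(W)+(W-i)^2,$$
where $\psi(W)=(N-1)W^2+(N-2)W$.

Take a reversed copy of this construction, starting at nodes $x_i'$ and ending at the copy $t$ of $s=0$. Add all arcs $(x_i,y)$, $(y,z)$ and $(z,x_i')$, for $y\in Y$ and $z\in Z$, with length 0 and the given edge weights.

Consider a path of length $2i$ that has lengths $W,W'$ in the two copies and passes through $x_a$ and $x'_b$. Outside the middle part, its least possible weight is
$$2\psi(i)+2(N-1)(W-i)^2+(W-a)^2+(W'-b)^2 .$$
This is at least $2\psi(i)+1$ unless $W=W'=a=b=i$. Hence $f(2i)-2\psi(i)$ is the least weight of a triangle through $x_i$.

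To bound $\Delta$, draw node $p$ of $H$ at radius $1+p/N$ and angle $2\pi p/N$, with the arcs of the first kind along a spiral. Join the exits radially to an extra node at infinity by arcs of length 0. This is an embedding in the sphere. A long enough segment from the origin at angle $-\pi/N$ crosses exactly the arcs of length 1, all in the same direction. So every cycle of this graph has signed length $-1$, 0 or 1.

The part in $H$ of any split is empty, is a split of $H$, or is completed to a split by the extra node. It thus contributes at most 1 to the imbalance. The same holds in the reversed copy, so $\Delta\le2$.

To obtain unit lengths, put $\varphi(p)=p$ on $H$ and $\varphi=2N^2+3-p$ at the copy of $p$. On the four middle layers put $\varphi=N^2,\dots,N^2+3$. Subdivide each arc $(u,v)$ into $\ell(u,v)+\varphi(v)-\varphi(u)\ge1$ arcs, keeping its total weight. This preserves imbalances and shifts all $st$-lengths by the same constant. The resulting graph has $O(N^3+K^2)=O(K^2)$ arcs.

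One call for each group identifies a node of $X$ in an optimal triangle. The other two nodes are found in time $O(K^2)$. □

A near-linear algorithm for all $k$ with $\Delta=2$ would thus find minimum weight triangles in time $K^{7/3+o(1)}$. The exponent 3 for that problem has only recently been lowered [2]. We regard Proposition 5.2 as evidence of difficulty and claim no lower bound from it.

## 6. Conclusions

The integrality and exchange properties found for 2-graphs in [8] have a planar explanation. Every acyclic digraph whose relaxation is integral for all $k$ reduces in linear time to a single node or an annular graph. In these graphs all cardinalities can be treated in optimal time. For a single cardinality, the running time remains near-linear whenever the imbalance of splits is bounded.

These results give no speedup when $\Delta$ is large. This happens, for instance, when all chords spanning up to three segments of a curve are permitted, since $\Delta$ is then proportional to $n$. It would be interesting to know whether the term $m\Delta^2$ in Theorem 4.5 can be replaced by $m\Delta$, up to logarithmic factors, and whether the graphs with $\Delta=2$ have a comparable structure.
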